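# Logarithmic worst-case complexity of distributionally robust level-set estimation at a fixed threshold tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance $f(x,w)$ of a product often depends on a design $x$ and on an environment $w$ whose distribution is only known to lie in an ambiguity set. Inatsu, Iwazaki and Takeuchi proposed a Gaussian process method for finding the designs whose worst-case probability of exceeding a threshold $h$ is larger than $\alpha$. Their method uses a tolerance $\eta$ on $h$, and its budget is at least linear in the number $m$ of environments for some kernels. We determine how far this dependence can be improved when $\eta$ is fixed.

Consider $n$ designs, a known Gaussian prior with variances at most one, noise variance at most one, and failure probability $\delta$. Put $D=\eta^{-2}\log^2(n/\delta)$. For small $\eta$ and $\delta$ and all large $m$, the optimal number of evaluations, in the worst case over kernels, ambiguity sets and thresholds, lies between
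$$e^{cD}\log m\qquad\text{and}\qquad e^{CD\log D}\log m .$$
The lower bound holds for an $L1$ ball and noise-free evaluations. The upper bound holds for every kernel and ambiguity set, and does not involve the information gain. If a fixed tolerance on $\alpha$ is also allowed, a budget proportional to $1+h^2$ and independent of $m$ suffices, and this order in $h$ is optimal. Finally, for every $j$ there are fixed $\eta$ and $\delta$ at which non-adaptive sampling needs at least order $(\log m)^j$ evaluations in the worst case.

## 1. Introduction

A manufacturer can test a design in any environment during development, but cannot choose the environment in which it will be used. When each test is expensive and the list of possible environments is long, it matters how many of them have to be tested.

Let $f(x,w)$ be the performance of design $x\in\mathcal X$ in environment $w\in\Omega$, and let $\mathcal A$ be a set of candidate distributions of $w$. Inatsu, Iwazaki and Takeuchi [1] studied the distributionally robust probability threshold robustness (DRPTR) measure
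$$F_h(x)=\inf_{p\in\mathcal A}\sum_{w\in\Omega}\mathbb 1[f(x,w)>h]\,p(w).$$
They gave an active learning method for level-set estimation (LSE) of $H=\{x: F_h(x)>\alpha\}$ under a Gaussian process (GP) prior. It accepts $x$ when pointwise credible intervals certify $F_{h-\eta}(x)>\alpha$, and rejects $x$ when they certify $F_h(x)\le\alpha$.

Their convergence theorems require $T>4C_1\beta_T\kappa_T/\eta^2$ evaluations, among other conditions. Here $\kappa_T$ is the maximum information gain, $\beta_T$ is a confidence parameter and $C_1$ depends on the noise. For independent function values of unit variance, this requirement exceeds $|\mathcal X||\Omega|$.

For a single known distribution, with a tolerance on $\alpha$, one could test a random sample of environments. An ambiguity set is harder, because the least favorable distribution depends on $f$ and may be concentrated on environments that were never tested. Nevertheless, we show that at a fixed tolerance $\eta$ the optimal worst-case dependence on $|\Omega|$ is logarithmic. We also show that this saving requires a factor exponential in $\eta^{-2}$.

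### 1.1. Related work

GP-based LSE was analyzed through the information gain in [4], and the lookahead rule of [1] builds on [5]. Later work on distributionally robust chance constraints [2] and on general robustness measures [3] also gives upper bounds in terms of the information gain. Quantile set inversion [9] treats a known environmental distribution. Lower bounds are available for ordinary LSE [6, 7] and for robust GP optimization [8], in frequentist models. We know of no earlier lower bound for the problem of [1].

The closest mathematical results are junta theorems, which approximate a function by a function of few variables. Following Friedgut [11], Austin [10] proved such a theorem for sup-norm Lipschitz functions of *independent* variables.

For correlated Gaussian variables, De, Nadimpalli, O'Donnell and Servedio [12] and Nadimpalli [13] sparsify the *supremum*, with error $\varepsilon$ times its mean. That mean can be of order $\sqrt{\log m}$, and their size bounds grow at least exponentially in $1/\varepsilon$. Thus they do not give polylogarithmic bounds at a fixed additive error. The sparsification of polytopes of bounded width in [12] is the nearest precursor of our Theorem 4.3, for the case where $\mathcal A$ contains all distributions. Our upper bounds allow arbitrary covariances and non-convex functions, and they use adaptivity.

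Several ideas in our proofs come from elsewhere.

- Querying a variable of large noisy influence, with noise stability as a potential, is a technique from Boolean analysis [14].
- Controlling Hessians through the Gaussian width of the gradients follows Eldan [15].
- Lemma A.5 is an operator-norm analogue of weak monotonicity of quantum entropy, suggested by [16].
- The induction that uses Lemma A.5 was suggested by the pendant-pair theorem for symmetric submodular functions [17].

### 1.2. Contributions

- We prove that every policy can be forced to use $e^{cD}\log m$ evaluations, for small $\eta,\delta$ and large $m$ (Theorem 4.1).
- We give an acquisition function that matches this bound up to a factor of order $\log D$ in the exponent, for every kernel and ambiguity set, when prior and noise variances are bounded (Theorem 4.2). The main tool is a new influence inequality (Lemma 3.1).
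- With tolerances on both $h$ and $\alpha$, we replace $\log m$ by $1+h^2$ (Theorem 4.3).
- We show that no fixed power of $\log m$ suffices for non-adaptive policies at all tolerances (Theorem 4.4).

These results concern the number of evaluations only. The constants are far too large for practical use, and we report no experiments.

## 2. Preliminary

Let $\mathcal X$ and $\Omega$ be finite, with $n=|\mathcal X|$ and $m=|\Omega|$. An *instance* consists of:

- a positive semidefinite kernel $k$ on $\mathcal X\times\Omega$ with diagonal entries at most one;
- a nonempty set $\mathcal A$ of probability mass functions on $\Omega$;
- numbers $h\in\mathbb R$ and $\alpha\in(0,1)$.

The function $f$ is drawn from $\mathcal{GP}(0,k)$. An evaluation returns $f(x,w)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. A *policy with budget $T$* knows the instance and $\sigma$, may be randomized, makes at most $T$ evaluations, and outputs a partition $(\hat H,\hat L)$ of $\mathcal X$.

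**Definition 2.1.** A policy is *$(\eta,\xi,\delta)$-correct* if, with probability at least $1-\delta$,
$$F_{h-\eta}(x)>\alpha-\xi\ \text{ for all }x\in\hat H,\qquad F_h(x)\le\alpha+\xi\ \text{ for all }x\in\hat L .$$
The probability is over $f$, the noise and the policy's randomness.

The stopping rule of [1] certifies these inequalities with $\xi=0$. That paper then takes $\eta$ proportional to $1/(nm)$ in order to bound the loss $e_\alpha(x)$, which is $(\alpha-F_h(x))_+$ on $\hat H$ and $(F_h(x)-\alpha)_+$ on $\hat L$. We keep $\eta$ independent of $m$, and return to $e_\alpha$ in Corollary 4.1.

**Gaussian process.** Our method treats each design separately. Fix $x$ and put $Z=(f(x,w))_{w\in\Omega}$. After $t$ evaluations at this design, the posterior of $Z$ is $\mathcal N(\mu_t,k_t)$. We represent it as $\mu_t+k_t^{1/2}g$ with $g$ standard Gaussian. The rows $v_{t,w}$ of $k_t^{1/2}$ have norm at most one.

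We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_*$ for the nuclear norm, and $\bar\Phi$ for the standard normal tail function.

## 3. Proposed method

Throughout this section, $\eta\in(0,1]$, $\delta\in(0,1)$ and $q=\delta/(3n)$.

### 3.1. Target functions and LSE

We reduce classification to estimating one number $\Psi(Z)$, where $\Psi$ is 1-Lipschitz for the sup norm. Each choice of $\Psi$ comes with an accuracy $\theta$, a cutoff $\psi_0$ and a complexity parameter $N$.

Let $\mathcal W_\alpha=\{S\subset\Omega:\inf_{p\in\mathcal A}p(S)>\alpha\}$, and define
$$Q_\alpha(z)=\max_{S\in\mathcal W_\alpha}\min_{w\in S}z_w .$$
This is the usual threshold variable of an increasing event (see, e.g., [18]). The family $\mathcal W_\alpha$ is closed under supersets, contains $\Omega$ and does not contain $\emptyset$. Hence
$$F_s(x)>\alpha\iff Q_\alpha(Z)>s\qquad(s\in\mathbb R).\tag{3.1}$$

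**Definition 3.1 (Target 1).** Set $\Psi=Q_\alpha$, $\theta=\eta/2$, $\psi_0=h-\eta/2$ and $N=\sqrt{2\log(2m)}$.

For the second target, fix $\xi\in(0,1]$. Let $\chi$ be a nondecreasing $C^2$ function that is $0$ below $h-\eta$ and $1$ above $h$, with $\chi'\le2/\eta$ and $|\chi''|\le6/\eta^2$. A rescaling of $6s^5-15s^4+10s^3$ on $[0,1]$ has these properties. Put $X_p(z)=\sum_wp(w)\chi(z_w)$, so that
$$F_h(x)\le\inf_{p\in\mathcal A}X_p(Z)\le F_{h-\eta}(x).\tag{3.2}$$
Choose a finite set $\mathcal A_0\subset\mathcal A$ that is $\xi/4$-dense in the $L1$ norm. With $\omega=4\xi^{-1}\log(|\mathcal A_0|+1)$, define
$$G(z)=-\omega^{-1}\log\sum_{p\in\mathcal A_0}e^{-\omega X_p(z)}.$$
Then $|G-\inf_{p\in\mathcal A}X_p|\le\xi/2$.

**Definition 3.2 (Target 2).** Set $\Psi=\eta G/2$, $\theta=\eta\xi/4$, $\psi_0=\eta\alpha/2$ and $N=(|h|+7/\eta)/q$.

Suppose that $|\hat\Psi-\Psi(Z)|<\theta$, and that we accept $x$ exactly when $\hat\Psi>\psi_0$. By (3.1) and (3.2), this decision satisfies the inequalities of Definition 2.1. The tolerances are $(\eta,0)$ for Target 1 and $(\eta,\xi)$ for Target 2.

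### 3.2. Acquisition function

Put $\phi^{(t)}(g)=\Psi(\mu_t+k_t^{1/2}g)$. Let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E[g g'^\top]=I/2$.

**Definition 3.3.** The acquisition function is
$$a_t(w)=\mathbb E\big[\langle v_{t,w},\nabla\phi^{(t)}(g)\rangle\,\langle v_{t,w},\nabla\phi^{(t)}(g')\rangle\big].\tag{3.3}$$

For Target 1, this has a simple description. Draw two posterior samples with correlation $1/2$, and let $w_1,w_2$ be environments at which they attain $Q_\alpha$. Then $a_t(w)=\mathbb E[k_t(w,w_1)k_t(w,w_2)]$.

> **Algorithm 1.** Set $J=\lceil8\theta^{-2}\log^2(4/q)\rceil$, $\lambda=J^{-17J}N^{-2}$ and $T_0=\lceil2(1+\sigma^2)/(\lambda q)\rceil$. For each $x\in\mathcal X$, using only the observations at $x$:
>
> 1. Set $t=0$.
> 2. While $t<T_0$ and $\max_wa_t(w)>\lambda$, evaluate $f(x,w)$ at a maximizer $w$, update the posterior and increase $t$ by one.
> 3. Put $x$ in $\hat H$ if the posterior mean of $\Psi(Z)$ exceeds $\psi_0$, and in $\hat L$ otherwise.

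### 3.3. An influence inequality

The next lemma justifies the stopping rule. We write $\phi_j$ for the component of $\phi$ of degree $j$ in its Hermite expansion.

**Lemma 3.1.** Let $v_1,\dots,v_m\in\mathbb R^d$ have norm at most one, and suppose that $\phi:\mathbb R^d\to\mathbb R$ satisfies
$$|\phi(y)-\phi(y')|\le\max_w|\langle v_w,y-y'\rangle|\quad\text{for all }y,y'.$$
Let $N\ge1$ satisfy one of the following conditions:

(a) $N\ge\sqrt{2\log(2m)}$;

(b) $\phi$ is $C^2$ with bounded Hessian, and $N\ge\mathbb E\|\nabla^2\phi(g)\|_*$.

Define $a(w)$ from $\phi$ and $v_w$ as in (3.3), and let $J\ge20$ be an integer. If $\max_wa(w)\le J^{-17J}N^{-2}$, then
$$\mathbb E\phi_j(g)^2\le e^{-3J}\qquad(1\le j\le J).$$

The power of $N$ in the hypothesis does not depend on $J$. This is why the budget contains only one factor of $\log m$.

## 4. Theoretical analysis

Put $D=\eta^{-2}\log^2(n/\delta)$. Our lower bounds use a type of ambiguity set considered in [1]. For any $\epsilon\in(0,2]$, let
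$$\mathcal A=\{p:\|p-p^*\|_1<\epsilon\},\quad p^*\text{ uniform},\quad\alpha=1-\epsilon/4,\quad0\le\xi<\epsilon/4.\tag{4.1}$$

**Theorem 4.1 (Lower bound).** There are absolute constants $c,\eta_0>0$ with the following property. Assume (4.1), $0<\eta\le\eta_0$, $0<\delta\le1/100$ and $\sigma\ge0$.

(i) For every $m\ge2$, there are a kernel with unit variances and a threshold $h$ for which every $(\eta,\xi,\delta)$-correct policy has budget
$$T\ge\tfrac12\min\{m,e^{cD}\}.$$

(ii) For every $m\ge m_0(n,\eta,\delta)$, there are a kernel with unit variances and a threshold $h$ with $h^2\sim\frac18\log m$ for which every such policy has budget
$$T\ge e^{cD}\log m .$$

Taking $m=\lceil e^{cD}\rceil$ in (i) rules out every general bound that is polynomial in $\log m$, $n$, $1/\eta$ and $1/\delta$.

**Theorem 4.2 (Upper bound).** Let $\eta\in(0,1]$ and $\delta\in(0,1)$. For every instance, Algorithm 1 with Target 1 is $(\eta,0,\delta)$-correct. Its budget is at most
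$$(1+\sigma^2)J^{18J}\log(2m),\qquad J=\lceil32\,\eta^{-2}\log^2(12n/\delta)\rceil .$$

Let $T^*$ be the smallest budget that permits $(\eta,0,\delta)$-correctness on every instance with $n$ designs and $m$ environments. For $\sigma\le1$, $\eta\le\eta_0$, $\delta\le1/100$ and $m\ge m_0$, the two theorems give
$$e^{cD}\log m\le T^*\le e^{CD\log D}\log m$$
with an absolute constant $C$.

The threshold in Theorem 4.1(ii) grows with $m$. When $\xi>0$, this is unavoidable.

**Theorem 4.3 (Two tolerances).** Let $\eta,\xi\in(0,1]$ and $\delta\in(0,1)$. For every instance, Algorithm 1 with Target 2 is $(\eta,\xi,\delta)$-correct. Its budget is at most
$$(1+\sigma^2)J^{18J}(1+h^2),\qquad J=\lceil128\,(\eta\xi)^{-2}\log^2(12n/\delta)\rceil .$$

By Theorem 4.1(ii), the order $h^2$ cannot be improved for fixed $\eta\le\eta_0$, $\xi<1/2$ and $\delta\le1/100$.

A policy is *non-adaptive* if its evaluation points do not depend on the observed values. Random sampling and uncertainty sampling with a fixed budget, two of the baselines in [1], are non-adaptive.

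**Theorem 4.4 (Adaptivity is necessary).** Assume (4.1), $n=1$ and $\sigma\ge0$. For every integer $j\ge2$, there are $\eta,\delta,c_j>0$, depending only on $j$, with the following property. For all large $m$, there are a kernel with unit variances and a threshold $h$ for which every non-adaptive $(\eta,\xi,\delta)$-correct policy has budget
$$T\ge c_j(\log m)^j .$$

Finally, we transfer the upper bounds to the loss used in [1].

**Corollary 4.1.** Fix $k,\mathcal A,\alpha$, and let $\delta\in(0,1)$, $\nu\in(0,1]$ and $\xi\in(0,\alpha)$. There is a set $\mathcal E\subset\mathbb R$ of Lebesgue measure at most $2\nu$ such that, for every $h\notin\mathcal E$, each of the following can be achieved with probability at least $1-\delta$:

(i) $\hat H=H$, with budget $C(n,\delta,\nu)(1+\sigma^2)\log(2m)$;

(ii) $\max_xe_\alpha(x)\le\xi$, with budget $C(n,\delta,\nu,\xi)(1+\sigma^2)(1+h^2)$.

If $k((x,w),(x,w'))\ge\nu$ for all $x,w,w'$, then $\mathcal E$ can be taken empty.

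## 5. Conclusion

At a fixed threshold tolerance, the worst-case cost of LSE for the DRPTR measure is logarithmic in the number of environments. Attaining this order in general requires adaptivity and a factor exponential in $\eta^{-2}\log^2(n/\delta)$. Our upper and lower bounds differ by a factor of order $\log D$ in that exponent, and we do not know whether it can be removed. We also leave open the optimal dependence on $\xi$ in Theorem 4.3.

# Appendix

## A. Proofs

### A.1. Proof of Theorem 4.1

Under (4.1), the decision for $x$ is forced in two cases:
$$\min_wf(x,w)>h\ \Rightarrow\ x\text{ must be accepted},\qquad\min_wf(x,w)\le h-\eta\ \Rightarrow\ x\text{ must be rejected}.\tag{A.1}$$
In the first case, $F_h(x)=1>\alpha+\xi$. In the second, mix $p^*$ with a point mass of weight $\epsilon/2$ at a minimizer. The mixture lies in $\mathcal A$, so $F_{h-\eta}(x)\le1-\epsilon/2\le\alpha-\xi$.

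We use only (A.1), which is unaffected by duplicating environments. It therefore suffices to construct instances with at most $m$ environments. We begin with one design.

**Lemma A.1.** Let $n=1$, $M\ge2$ and $0<\eta\le1/50$. Put
$$\kappa=\frac{\eta^2}{4\log(8M)},\qquad q_0=\frac1{16}\exp\!\big(-6\eta(\sqrt{2\log M}+1.2)\big).$$
There are instances with unit variances on which every policy errs with probability at least $q_0$, in each of the following cases:

(i) there are $M$ environments and the budget is at most $M/2$;

(ii) $r$ is large, there are at most $M(r3^r+1)$ environments, $h=-\sqrt r/2+O(1)$, and the budget is at most $\lfloor\kappa r\rfloor M/2$.

*Proof.* We prove (ii) first. All limits are as $r\to\infty$ with $M,\eta$ fixed, uniformly over policies.

*Step 1: a set of directions.* Let $c_r(t)$ be the normalized measure of the cap $\{v\in S^{r-1}:v_1\ge t\}$. The sphere has a 1-net of size at most $3^r$, so $c_r(1/2)\ge3^{-r}$.

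The density of $v_1$ is proportional to $(1-t^2)^{(r-3)/2}$. For $t\ge1/2$ and $u\geq0$, we have $1-(t+u)^2\le(1-u)(1-t^2)$. Therefore
$$c_r(1/2+u)\le e^{-u(r-3)/2}c_r(1/2).$$
Draw $\lceil r/c_r(1/2)\rceil$ independent uniform unit vectors. Their largest inner product with a fixed unit vector lies in $[1/2,\,1/2+r^{-2/3}]$ with probability $1-o(1)$. By averaging, there is a deterministic set $\mathcal V$ of at most $r3^r+1$ unit vectors such that, for standard Gaussian $g$,
$$\max_{v\in\mathcal V}\langle v,g\rangle=\frac{|g|}2+o_P(1)=\frac{\sqrt r}2+\frac{|g|^2-r}{4\sqrt r}+o_P(1).\tag{A.2}$$

Take $\Omega=\{1,\dots,M\}\times\mathcal V$ and $f(i,v)=-\langle v,g_i\rangle$, where $g_1,\dots,g_M$ are independent standard Gaussian vectors. With $\Gamma_i=\max_{v}\langle v,g_i\rangle$, we have $\min f=-\max_i\Gamma_i$. We call the environments with first index $i$ *block $i$*.

*Step 2: revealing coordinates one at a time.* We generate the $g_i$ from independent standard normals $\zeta_{i,1},\dots,\zeta_{i,r}$ while the policy runs. Whenever it evaluates a direction outside the span of its earlier directions in block $i$, extend an orthonormal basis of that span by Gram–Schmidt. Use the next unused $\zeta_{i,l}$ as the new coordinate of $g_i$. After the run, complete the basis and use the remaining variables.

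Given the past, $g_i$ is standard Gaussian on the orthogonal complement of the directions evaluated. So this construction has the correct joint law, and $|g_i|^2=\sum_l\zeta_{i,l}^2$.

Put $s=\lfloor\kappa r\rfloor$, and define
$$X_i=\frac{\sum_{l>s}(\zeta_{i,l}^2-1)}{\sqrt{2(r-s)}},\qquad\mathcal S=\Big\{\max_i\Big|\sum_{l\le s}(\zeta_{i,l}^2-1)\Big|\le\eta\sqrt r\Big\}.$$
The $X_i$ are independent and asymptotically standard normal. The central limit theorem also gives
$$\mathbb P(\mathcal S^c)\le Me^{-\eta^2/(4\kappa)}+o(1)=1/8+o(1).$$
Let $\gamma=\sqrt{2(1-\kappa)}/4\ge1/3$. By (A.2), on $\mathcal S$ and outside an event of probability $o(1)$,
$$|\Gamma_i-\sqrt r/2-\gamma X_i|\le3\eta/8\quad\text{for all }i.\tag{A.3}$$

Define $b$ by $\bar\Phi(b)=1/(2M)$, so that $0<b\le\sqrt{2\log M}$. Set $h=-(\sqrt r/2+\gamma b+\eta/2)$. Under (A.3), rule (A.1) forces acceptance if all $X_i\le b$, and rejection if some $X_i>b+6\eta$.

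*Step 3: the error probability.* Let $q_1$ be the policy's error probability. We may assume $q_1<1/8$. Let $E$ be the event that $\mathcal S$ holds, all $X_i\le b$, and the policy accepts. Then
$$\mathbb P(E)\ge1/2-1/8-q_1-o(1)\ge1/4-o(1).$$

Let $E_i$ be the event that $\mathcal S$ holds, $X_{i'}\le b$ for all $i'\ne i$, block $i$ is evaluated at most $s$ times, and the policy accepts. This event does not depend on $(\zeta_{i,l})_{l>s}$, so it is independent of $X_i$. At least $M/2$ blocks are evaluated at most $s$ times. Hence
$$\sum_i\mathbb P(E_i)\ge(M/2)\,\mathbb P(E).$$

The events $E_i\cap\{X_i>b+6\eta\}$ are disjoint, and each implies an error when (A.3) holds. The normal hazard rate at $t\ge0$ is at most $t+1$. It follows that
$$q_1\ge\frac M8\bar\Phi(b+6\eta)-o(1)\ge\frac1{16}e^{-6\eta(b+6\eta+1)}-o(1)\ge q_0$$
for large $r$, since $6\eta+1<1.2$.

For (i), take $f(i)=-X_i$ with independent standard normal $X_i$, and $h=-b$. Step 3 then applies with $s=0$, with $\mathcal S$ the sure event, and without the $o(1)$ terms. ∎

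**Lemma A.2.** Suppose that every policy with budget $T$ errs with probability at least $q_0$ on a one-design instance. On $n$ independent copies of that instance, a policy with total budget $T$ classifies all designs correctly with probability at most $(1-q_0)^n$.

*Proof.* Given the history, the functions $f(x,\cdot)$ are independent. Let $S_x$ be the best achievable conditional probability of classifying $x$ correctly, when $T$ evaluations in total are allowed at $x$.

An evaluation at $x$ cannot increase $S_x$ in conditional expectation, and it leaves the other $S_{x'}$ unchanged. Thus $\prod_xS_x$ is a supermartingale. It starts at a value at most $(1-q_0)^n$, and at termination it bounds the conditional probability of success. ∎

*Proof of Theorem 4.1.* Put $\ell=\log(n/\delta)\ge\log100$, and assume $\eta\le1/50$. Then $\log32+7.2\eta\le4\ell/5$. If $\log M\le D/1800$, we also have $6\eta\sqrt{2\log M}\le\ell/5$. Together these give $q_0\ge2\delta/n$.

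By Lemma A.2, the budgets in Lemma A.1 give success probability at most $e^{-2\delta}<1-\delta$. Part (i) follows with $M=\min\{m,\lfloor e^{D/1800}\rfloor\}$.

For (ii), take $M=\lfloor e^{D/1800}\rfloor$ and $r=\lfloor\frac12\log m\rfloor$. For large $m$, we have $M(r3^r+1)\le m$, and a correct policy needs $T\ge\frac15\kappa M\log m$. Moreover, $\kappa\ge1/(4D^2)$. Choosing $\eta_0$ small makes $D$ large enough that $\kappa M/5\ge e^{D/3600}$. ∎

### A.2. Proof of Theorems 4.2 and 4.3

We need two lemmas. Fix a design, let $\mathcal F_t$ be generated by its first $t$ observations, and let $t^*$ be the number of evaluations that Algorithm 1 makes there.

**Lemma A.3.** $\mathbb P(t^*=T_0)\le q$.

*Proof.* Put $\Theta_t=\mathbb E_{g,g'}[\phi^{(t)}(g)\phi^{(t)}(g')]$, with $g,g'$ as in (3.3). Then $\Theta_0\ge(\mathbb E\Psi(Z))^2$ and $\Theta_t\le\mathbb E[\Psi(Z)^2\mid\mathcal F_t]$. The Gaussian Poincaré inequality gives
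$$\mathbb E\Theta_{t^*}-\Theta_0\le\operatorname{Var}\Psi(Z)\le1 .$$

Condition on $\mathcal F_t$, and suppose that $w$ is evaluated next. Append the standardized noise to $g$ as an extra coordinate. The observation then reveals the coordinate of this enlarged vector along
$$u=\frac{(v_{t,w},\sigma)}{\sqrt{|v_{t,w}|^2+\sigma^2}}.$$
The denominator is positive because $a_t(w)>0$.

Let $c_{ab}$ be the squared norm of the Hermite component of $\phi^{(t)}$ with degree $a$ along $u$ and degree $b$ in $u^\perp$. After the observation, the two correlated posterior samples share their coordinate along $u$. Therefore
$$\Theta_t=\sum_{a,b}2^{-a-b}c_{ab},\qquad\mathbb E[\Theta_{t+1}\mid\mathcal F_t]=\sum_{a,b}2^{-b}c_{ab}.$$
Expanding the derivative along $u$ in the same way gives
$$\frac{a_t(w)}{|v_{t,w}|^2+\sigma^2}=\sum_{a,b}a\,2^{1-a-b}c_{ab}.$$
Since $2^a-1\ge a$, each evaluation raises $\Theta_t$ by at least $\lambda/(2(1+\sigma^2))$ in conditional expectation. Hence $\mathbb Et^*\le2(1+\sigma^2)/\lambda$, and Markov's inequality finishes the proof. ∎

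**Lemma A.4.** Let $\theta,q,J$ be as in Algorithm 1. If $\phi$ is 1-Lipschitz for the Euclidean norm and $\mathbb E\phi_j^2\le e^{-3J}$ for $1\le j\le J$, then
$$\mathbb P(|\phi(g)-\mathbb E\phi|\ge\theta)\le q.$$

*Proof.* Put $\ell=\log(4/q)$ and $s=\theta/\sqrt{8\ell}$. For an independent copy $\tilde g$ of $g$, let $g_t=g\cos t+\tilde g\sin t$, and set $\bar\phi(g)=\mathbb E[\phi(g_s)\mid g]$.

We use the rotation argument of Maurey and Pisier [19]. We have
$$\phi(g_s)-\phi(g)=\int_0^s\langle\nabla\phi(g_t),\dot g_t\rangle\,dt,$$
where $\dot g_t$ is standard Gaussian and independent of $g_t$. Jensen's inequality gives $\mathbb Ee^{z(\bar\phi-\phi)}\le e^{z^2s^2/2}$ for all real $z$. Thus
$$\mathbb P(|\bar\phi-\phi|\ge\theta/2)\le2e^{-\ell}=q/2.$$

Next, $\sum_jj\,\mathbb E\phi_j^2=\mathbb E|\nabla\phi|^2\le1$ and $\cos^2s\le e^{-s^2}$. Since $s^2J\geq\ell$,
$$\operatorname{Var}\bar\phi=\sum_{j\ge1}(\cos s)^{2j}\,\mathbb E\phi_j^2\le Je^{-3J}+\frac{e^{-s^2J}}J\le\frac{2e^{-\ell}}J\le\frac{q\theta^2}{16}.$$
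Chebyshev's inequality gives $\mathbb P(|\bar\phi-\mathbb E\phi|\ge\theta/2)\le q/4$. Adding the two bounds proves the lemma. ∎

*Proof of Theorem 4.2.* If $t^*<T_0$, then $\max_wa_{t^*}(w)\le\lambda$. Since $J\ge20$, Lemma 3.1(a) and Lemma A.4 apply to $\phi^{(t^*)}$. They show that the posterior mean is at distance less than $\theta$ from $\Psi(Z)$, with conditional probability at least $1-q$.

By Lemma A.3, each design is therefore misclassified with probability at most $2q$. A union bound proves correctness. Since $n\le1/q$, the budget is
$$nT_0\le4q^{-2}(1+\sigma^2)J^{17J}N^2.\tag{A.4}$$
Finally, $1/q\le e^{\sqrt J}$, so $8q^{-2}\le J^J$. ∎

*Proof of Theorem 4.3.* We verify condition (b) of Lemma 3.1. Let $\bar p$ be the average of the $p\in\mathcal A_0$ with weights proportional to $e^{-\omega X_p(Z)}$. Differentiating twice gives
$$A(Z):=k_0^{1/2}\nabla^2\Psi(Z)k_0^{1/2}=A_1-A_2,\qquad A_1=\frac\eta2\sum_w\bar p(w)\chi''(Z_w)\,v_{0,w}v_{0,w}^\top,$$
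where $A_2$ is a positive multiple of a covariance matrix. Since $\|A_1\|_*\le3/\eta$ and $A_2\succeq0$,
$$\|A(Z)\|_*\le3/\eta+\operatorname{tr}A_2\le6/\eta-\operatorname{tr}A(Z).$$
Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}A(Z)=\mathbb E\langle Z,\nabla\Psi(Z)\rangle=\frac\eta2\,\mathbb E\sum_w\bar p(w)\chi'(Z_w)Z_w .$$
Because $\chi'$ vanishes outside $[h-\eta,h]$, the right side has absolute value at most $|h|+\eta$. Hence $\mathbb E\|A(Z)\|_*\le|h|+7/\eta=qN$.

Since $k_t\preceq k_0$, we can write $k_t^{1/2}=k_0^{1/2}C_t$ with $\|C_t\|_{\rm op}\le1$. The Hessian of $\phi^{(t)}$ is then $C_t^\top A(\mu_t+k_t^{1/2}g)C_t$. Consequently,
$$\mathbb E_g\|\nabla^2\phi^{(t^*)}(g)\|_*\le\mathbb E\big[\|A(Z)\|_*\mid\mathcal F_{t^*}\big].$$
By Markov's inequality, the right side is at most $N$ with probability at least $1-q$.

The preceding proof now applies with Lemma 3.1(b), and gives error probability at most $3q$ per design. Finally, $N^2\le50Jq^{-2}(1+h^2)$ and $200Jq^{-4}\le J^J$, so (A.4) gives the stated budget. ∎

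### A.3. Proof of Theorem 4.4

Let $r=\lfloor j^{-1}\log_2m\rfloor$. Take as environments the sign vectors $s=(s^1,\dots,s^j)\in(\{\pm1\}^r)^j$, duplicating some if necessary. Put
$$\varphi(s)=r^{-j/2}s^1\otimes\dots\otimes s^j,\qquad\beta=700j^2,\qquad\eta=\frac1{4\sqrt{1+\beta^2}}.$$
For independent standard Gaussian $g\in\mathbb R^{jr}$ and $y\in(\mathbb R^r)^{\otimes j}$, define
$$\Gamma(s)=\frac{\beta\langle s,g\rangle}{\sqrt{jr}}+\langle\varphi(s),y\rangle,\qquad f(s)=-\frac{\Gamma(s)}{\sqrt{1+\beta^2}}.$$
All variances equal one.

The variable $Y=-\min f$ has variance at most one by the Poincaré inequality. By Chebyshev's inequality and the pigeonhole principle, we can choose $h$ such that
$$\mathbb P(-h-\eta\le Y<-h)\ge3\eta/20.\tag{A.5}$$

Let $s^*=\operatorname{sign}(g)$. With probability $1-o(1)$, at most $r/16$ coordinates of $g$ have absolute value below $1/(20j)$, and $\max_s|\langle\varphi(s),y\rangle|\le2\sqrt{jr}$. On this event, changing more than $r/8$ signs of $s^*$ lowers the first term of $\Gamma$ by at least
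$$\frac{\beta\sqrt r}{160j^{3/2}}>4\sqrt{jr}.$$
Thus every maximizer $s$ of $\Gamma$ differs from $s^*$ in at most $r/8$ places. If $d_i$ of these lie in the $i$th group, then
$$\langle\varphi(s),\varphi(s^*)\rangle=\prod_i(1-2d_i/r)\ge3/4.\tag{A.6}$$

Consider a non-adaptive policy with $T\le\eta r^j/300$. Let $\Pi$ project onto the span of the vectors $\varphi(s)$ at its evaluation points. This projector is independent of $(g,y)$, and $\mathbb E[\varphi(s^*)\varphi(s^*)^\top]=r^{-j}I$. Hence
$$\mathbb P(|\Pi\varphi(s^*)|>1/4)\le16T/r^j.$$
For large $r$, the event in (A.5), inequality (A.6), and $|\Pi\varphi(s^*)|\le1/4$ therefore hold together with probability at least $\eta/12$.

Put $u=(I-\Pi)\varphi(s^*)$. Replace $y$ by $y+u$, keeping the noise and the policy's randomness fixed. No observation changes. On the event just described, however, $\max\Gamma$ rises by at least $1/2$, so $Y$ rises by at least $2\eta$. By (A.1), the forced decision changes from acceptance to rejection. The policy must therefore err at $(g,y)$ or at $(g,y+u)$.

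Let $q_1$ be its error probability. The vector $u$ is independent of $y$ and has norm at most one. So the likelihood ratio of the shifted law has second moment at most $e$. Cauchy–Schwarz gives
$$\eta/12\le q_1+\sqrt{eq_1}\le3\sqrt{q_1}.$$
Thus $q_1\ge\eta^2/1296$, and the theorem follows with $\delta=\eta^2/2000$. ∎

### A.4. Proof of Corollary 4.1

Put $\eta=\delta\nu/(2n)$. For $\alpha'\in\{\alpha,\alpha-\xi\}$, define
$$\pi_{\alpha'}(h)=\sum_x\mathbb P\big(h-\eta<Q_{\alpha'}(f(x,\cdot))\le h\big).$$
Let $\mathcal E$ be the set on which either function exceeds $\delta/2$. Each function has integral $n\eta$, so $\mathcal E$ has measure at most $2\nu$.

For $h\notin\mathcal E$ and either value of $\alpha'$, (3.1) shows the following with probability at least $1-\delta/2$: for every $x$, $F_{h-\eta}(x)>\alpha'$ implies $F_h(x)>\alpha'$. Theorems 4.2 and 4.3, applied with $\delta/2$, now give (i) and (ii).

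Finally, suppose that all covariances within each design are at least $\nu$. Regress $Z$ on one of its standardized coordinates $\zeta$. This gives $Z=\zeta u+Z'$, where $Z'$ is independent of $\zeta$ and every entry of $u$ is at least $\nu$. Given $Z'$, the variable $Q_{\alpha'}(Z)$ increases with $\zeta$ at rate at least $\nu$. Hence $\pi_{\alpha'}(h)\le n\eta/\nu=\delta/2$ for every $h$. ∎

### A.5. Proof of Lemma 3.1

We call the factors of $(\mathbb R^d)^{\otimes s}$ *slots*. For a tensor $W$ and a set $S$ of slots, let $W_{(S)}$ be the matrix whose rows are indexed by the slots in $S$ and whose columns are indexed by the others. Write
$$\rho_S(W)=W_{(S)}W_{(S)}^\top,\qquad\|W\|_S=\|W_{(S)}\|_{\rm op}.$$
We omit braces in these subscripts. An orthogonal projection acting only on slots outside $S$ cannot increase $\rho_S$ in the semidefinite order.

We use the noncommutative Khintchine inequality [20, 21] in the following form. If $X=\sum_iy_iX_i$, where the $X_i$ are fixed real matrices of the same size and the $y_i$ are independent standard normals, then for every integer $p\ge1$,
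$$\mathbb E\operatorname{tr}(XX^\top)^p\le(2p)^p\max\Big\{\operatorname{tr}\Big(\sum_iX_iX_i^\top\Big)^p,\ \operatorname{tr}\Big(\sum_iX_i^\top X_i\Big)^p\Big\}.\tag{A.7}$$

We will reduce a tensor to a matrix by contracting one slot at a time with a Gaussian vector. By (A.7), slot $b$ stays small after contracting slot $c$ if both $\|W\|_b$ and $\|W\|_{b,c}$ are small. The next lemma arranges this for all but one of the remaining slots.

**Lemma A.5.** Let $W$ have slots $1,\dots,s$ and $c$, where $s\ge2$. Suppose that $\|W\|_b\le\tau$ for $b=1,\dots,s$, where $\tau>0$. Then $W=W_1+\dots+W_s$, where $|W_a|\le|W|$ and
$$\|W_a\|_b\le\tau,\qquad\|W_a\|_{b,c}\le s\tau\qquad\text{for all }b\in\{1,\dots,s\}\setminus\{a\}.$$

*Proof.* Set $R_0=W$. For $a=1,\dots,s-1$, let $\Pi_a$ be the spectral projector of $\rho_{a,c}(R_{a-1})$ onto eigenvalues larger than $\tau^2$. It acts on slots $a$ and $c$. Put
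$$W_a=\Pi_aR_{a-1},\qquad R_a=R_{a-1}-W_a,$$
and finally $W_s=R_{s-1}$. Clearly $|W_a|\le|W|$ and $\|R_a\|_{a,c}\le\tau$.

For every $b\le s$,
$$\rho_b(R_{a-1})=\rho_b(W_a)+\rho_b(R_a).$$
For $b\ne a$, this holds because $\Pi_a$ acts on the column side. For $b=a$, it follows by taking the partial trace over $c$ of the corresponding spectral decomposition of $\rho_{a,c}(R_{a-1})$. So all the tensors $W_a$ and $R_a$ have $\|\cdot\|_b\le\tau$ for all $b\le s$.

We next show that $\|W_a\|_{b,c}\le\tau$ when $a<s$ and $b\ne a$. Choose an orthonormal basis $(E_i)$ of the range of $\Pi_a$. Regard $E_i$ as a matrix with rows in slot $a$ and columns in slot $c$. Taking the partial trace over $c$ in $\Pi_a\preceq\tau^{-2}\rho_{a,c}(R_{a-1})$ gives
$$\sum_iE_iE_i^\top\preceq\tau^{-2}\rho_a(R_{a-1})\preceq I .$$

Write $W_a=\sum_iE_i\otimes M_i$, where $M_i$ has rows in slot $b$ and columns in the remaining slots. Then $\sum_iM_iM_i^\top=\rho_b(W_a)\preceq\tau^2I$. Contracting slots $(c,b)$ of $W_a$ with a matrix $Y$ of Frobenius norm one gives $\sum_iE_iYM_i$, and
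$$\Big|\sum_iE_iYM_i\Big|^2\le\Big\|\sum_iE_iE_i^\top\Big\|_{\rm op}\sum_i|YM_i|^2\le\tau^2 .$$
This proves the claim.

For the last piece and $b<s$, use $W_s=R_b-\sum_{b<a<s}W_a$ and the triangle inequality. ∎

Now let $\phi$ be as in Lemma 3.1, and let $K=\operatorname{conv}\{\pm v_w\}$. By the hypothesis on $\phi$ and the separation theorem, $\nabla\phi\in K$ wherever it exists. Fix $j\ge2$. For $1\le s\le j$, define the symmetric tensors
$$B_s(z)=j^{-(s-1)/2}\,\nabla_z^s\,\mathbb E\phi\big(z+\sqrt{s/j}\,g\big).$$
Then $B_1(z)\in K$. Gaussian integration by parts gives
$$B_{s+1}(z)=\mathbb E\big[B_s(z+y/\sqrt j)\otimes y\big]\tag{A.8}$$
for standard Gaussian $y$. By Bessel's inequality and induction, $|B_s(z)|\le1$. For $s\ge2$, put
$$N_s(z)=\mathbb E\big\|B_2\big(z+\sqrt{(s-2)/j}\,g\big)\big\|_*,$$
so that $N_{s+1}(z)=\mathbb EN_s(z+y/\sqrt j)$.

**Lemma A.6.** Let $2\le s\le j$, let $\tau>0$, and let $p\ge1$ be an integer. Suppose that an $s$-tensor $W$ satisfies $\|W\|_b\le\tau$ for all but at most one slot $b$. Then, for every $z$,
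$$\langle B_s(z),W\rangle\le(8pj^2)^{s-2}\,\tau N_s(z)+j^{2s}2^{-p}|W|.$$

*Proof.* For $s=2$, this is the duality between the nuclear and operator norms.

Suppose that the statement holds for some $s<j$, and let $W$ have $s+1$ slots. Call the exceptional slot $c$, choosing it arbitrarily if there is none. Decompose $W$ by Lemma A.5, and let $W_a(y)$ be the contraction of $W_a$ with $y$ in slot $c$. Since $B_{s+1}$ is symmetric, (A.8) gives
$$\langle B_{s+1}(z),W_a\rangle=\mathbb E\big\langle B_s(z+y/\sqrt j),W_a(y)\big\rangle.\tag{A.9}$$

Fix $b\ne a$, and write $W_a(y)_{(b)}=\sum_iy_iX_i$. Then $\sum_iX_iX_i^\top=\rho_b(W_a)$, while $\sum_iX_i^\top X_i$ has the same nonzero eigenvalues as $\rho_{b,c}(W_a)$. Both matrices have trace at most $|W|^2$ and operator norm at most $(j\tau)^2$. By (A.7),
$$\mathbb E\operatorname{tr}\rho_b(W_a(y))^{p+1}\le(2p+2)^{p+1}(j\tau)^{2p}|W|^2\le(4pj\tau)^{2p}|W|^2 .$$

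Put $\tau'=8pj\tau$. In each slot $b\ne a$, apply the spectral projector of $\rho_b(W_a(y))$ onto eigenvalues at most $\tau'^2$. These projectors commute, because they act on different slots. Call the result $\tilde W_a(y)$. It satisfies $\|\tilde W_a(y)\|_b\le\tau'$ for $b\ne a$, and $\mathbb E|\tilde W_a(y)|\le|W|$. Moreover,
$$\mathbb E|W_a(y)-\tilde W_a(y)|^2\le\sum_{b\ne a}\tau'^{-2p}\,\mathbb E\operatorname{tr}\rho_b(W_a(y))^{p+1}\le s\,4^{-p}|W|^2 .$$

Apply the induction hypothesis to $\tilde W_a(y)$ at level $\tau'$, and use $|B_s|\le1$ for the remainder. Then (A.9) is at most
$$(8pj^2)^{s-2}\tau'N_{s+1}(z)+(j^{2s}+\sqrt s)\,2^{-p}|W| .$$
Sum over the $s$ pieces. Since $s\tau'\le8pj^2\tau$ and $s(j^{2s}+\sqrt s)\le j^{2s+2}$, the statement follows for $s+1$. ∎

*Proof of Lemma 3.1.* Put $\lambda=J^{-17J}N^{-2}$ and $\Lambda_j=\mathbb E[\nabla\phi_j\nabla\phi_j^\top]$. Hermite orthogonality gives
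$$a(w)=\sum_{j\ge1}2^{1-j}v_w^\top\Lambda_jv_w,\qquad\mathbb E[\nabla\phi\nabla\phi^\top]=\sum_{j\ge1}\Lambda_j .$$
The function $v\mapsto v^\top\Lambda_jv$ is convex, and $\nabla\phi\in K$. Therefore
$$\operatorname{tr}\Lambda_j^2\le\mathbb E[\nabla\phi^\top\Lambda_j\nabla\phi]\le\max_wv_w^\top\Lambda_jv_w\le2^{j-1}\lambda.\tag{A.10}$$
Since $\Lambda_1$ has rank at most one, $\mathbb E\phi_1^2=\operatorname{tr}\Lambda_1\le\sqrt\lambda\le e^{-3J}$.

Now let $2\le j\le J$. We first check that $N_j(0)\le N$. Under condition (a), (A.8) gives, for every $z$,
$$\|B_2(z)\|_*=\max_{O\text{ orthogonal}}\mathbb E\langle B_1(z+y/\sqrt j),Oy\rangle\le\mathbb E\max_w|\langle v_w,y\rangle|\le\sqrt{2\log(2m)}.$$
Under condition (b), Jensen's inequality gives $N_j(0)\le j^{-1/2}\,\mathbb E\|\nabla^2\phi(g)\|_*$.

Put $B=B_j(0)$. The Hermite coefficient tensor of $\phi$ of degree $j$ is $\nabla_z^j\,\mathbb E\phi(z+g)|_{z=0}=j^{(j-1)/2}B$. Hence
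$$\mathbb E\phi_j^2=\frac{j^{j-1}}{j!}|B|^2\le e^j|B|^2,\qquad\Lambda_j=\frac{j^{j-1}}{(j-1)!}\,\rho_1(B)\succeq\rho_1(B).\tag{A.11}$$

Let $\tau=J^{-7J}/N$. Let $\Pi$ be the spectral projector of $\rho_1(B)$ onto eigenvalues at most $\tau^2$, and put $W=\Pi^{\otimes j}B$. Since $B$ is symmetric, $\|W\|_b\le\tau$ in every slot. Also $|W|\le1$, and
$$|B|^2-\langle B,W\rangle\le j\operatorname{tr}\big((I-\Pi)\rho_1(B)\big)\le j\tau^{-2}\operatorname{tr}\rho_1(B)^2 .$$

Apply Lemma A.6 with $s=j$ and $p=J^2$, and use (A.10) and (A.11). We obtain
$$|B|^2\le(8J^4)^JJ^{-7J}+J^{2J}2^{-J^2}+J\,2^JJ^{-3J}.$$
For $J\ge20$, each of the three terms is at most $e^{-5J}$. By (A.11), $\mathbb E\phi_j^2\le3e^{-4J}\le e^{-3J}$. ∎
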